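# Over-Relaxed Primal-Dual Affine Scaling for Sufficient LCP: Q-Order Two without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a primal-dual affine scaling algorithm for linear complementarity problems with a $P_*(\kappa)$ matrix and a strictly feasible starting point. An iteration consists of one Newton step or of two over-relaxed Newton steps, with no centering. In the second case the intermediate point may leave the nonnegative orthant. Whether or not a strictly complementary solution exists, the algorithm terminates or converges to a solution, and in the latter case the complementarity gap has Q-order at least two. For $L\ge2$, the gap is reduced by the factor $e^{-L}$ in $O(T+n^2\log L)$ iterations, where $T$ is polynomial in $n$, $\kappa$, the inverse centrality of the starting point, and the logarithm of a condition number of the matrix. We also show that the step length rule of Monteiro and Wright is Q-quadratically convergent on monotone problems that have a strictly complementary solution.

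**Key words:** interior-point methods, primal-dual affine scaling, linear complementarity, degeneracy, over-relaxation, circuit imbalance

## 1 Introduction

Primal-dual affine scaling is Newton's method for the complementarity equations, with the step length as its only safeguard. Monteiro, Adler, and Resende [9] proved the first polynomial bound for it. Monteiro and Wright [12] combined polynomial complexity with superlinear convergence, and Potra [14] raised the Q-order to two. Both rates require a strictly complementary solution, and all three complexity bounds grow at least quadratically with the number of accurate digits. We remove these two restrictions.

The linear complementarity problem (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for $z=(x,y)$ such that

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

A point is *strictly feasible* if $y=Mx+q$ and $(x,y)>0$. A solution is *strictly complementary* if $x+y>0$. For iterates $z^k=(x^k,y^k)$ and a tolerance $\epsilon$, write

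$$\mu_k={x^k}^Ty^k,\qquad \pi_0=\frac{n\min_i x_i^0y_i^0}{\mu_0},\qquad L=\log\frac{\mu_0}{\epsilon}.$$

We always take $L\ge2$.

The main theorem of Monteiro and Wright [12, Theorem 3.6] concerns positive semidefinite $M$. It has a parameter $\delta\in(0,1/\xi)$, where $\xi=1$ for skew-symmetric $M$ and $\xi=2$ otherwise. It gives $\mu_k\le\epsilon$ within $O(e^{\delta L}nL/(\delta\pi_0))$ iterations, which is $O(nL^2/\pi_0)$ at best, and it gives Q-order $2-\delta\xi$ under strict complementarity. The first-order method of Potra [14] has Q-order two under the same hypothesis, with $O(nL^2(\log nL^2)(\log\log nL^2))$ iterations. Strict complementarity cannot simply be dropped: without it, Newton steps between strictly feasible points may converge no faster than linearly, whatever their lengths (see [11] and Section 5).

Our algorithm uses the same directions. At some iterations it takes a step of length slightly below two, followed by one of length slightly above one. The first step may leave the orthant, and the second returns to it. An iteration thus solves at most two Newton systems. Let $M$ be any $P_*(\kappa)$ matrix, let $z^0$ be strictly feasible, and put $\rho_0=(1+4\kappa)n/\pi_0$. In exact arithmetic, and with no nondegeneracy assumption, we prove the following.

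- Unless the algorithm terminates at a solution, the iterates converge to one, and $\mu_{k+1}=O(\mu_k^2\log^3(1/\mu_k))$.
- The tolerance is reached in $O(n^4\rho_0\ell^2\log^2(2\rho_0\ell)+n^2\log L)$ iterations. Here $\ell=\log(3\rho_0\Gamma)$, and $\Gamma$ is the circuit imbalance of $[M,\,-I]$, which does not depend on $q$.
- If the single parameter of the algorithm is chosen from $\rho_0$ and $L$, the number of iterations is also $O(\rho_0L^2)$.

The second bound replaces $\log^2(1/\epsilon)$ by $\log\log(1/\epsilon)$, and the third retains the best bound of [12]. For skew-symmetric $M$, and hence for linear programming, the algorithm never leaves the orthant.

Section 2 describes the search direction when the gap is far from $O(n^2)$ critical values. Section 3 states the algorithm and proves the main theorem. Section 4 shows that the rule of [12] is itself Q-quadratic under the hypotheses of that paper.

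Superlinear convergence without strict complementarity is known for methods that estimate the degenerate indices (Mizuno [8]) or use higher derivatives of the path (Sturm [17], Stoer, Wechs, and Mizuno [16], Potra [14]). The $m$th-order affine scaling method of [14] has Q-order $(m+1)/2$ on degenerate monotone problems. Lengthening some Newton steps by a factor near two is a classical device at singular roots; see Kelley and Suresh [5] and Griewank [3]. Oberlin and Wright [13] used it to obtain fast linear convergence for complementarity problems. These over-relaxation results are local and assume regularity at the solution. Our use of a summable budget for the loss of centrality follows Potra [14].

Iteration bounds governed by the matrix originate with Vavasis and Ye [19]. The closest to ours is that of Monteiro and Tsuchiya [10], who proved a bound $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log L)$ for the predictor-corrector method in linear programming, where $\bar\chi^*_A$ is a condition number of the constraint matrix. From these papers we take the idea of separating variables by magnitude, and from Dadush, Huiberts, Natura, and Végh [2] the use of circuit imbalances. It is known that, sufficiently near the solution set, well-centered variables have sizes $1$, $\sqrt\mu$, and $\mu$ [4, 11]. Lemma 2.5 is a version of this fact that holds at every value of the gap.

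We use the following notation. The index $i$ ranges over $\{1,\dots,n\}$, and $j,l$ range over $\{1,\dots,2n\}$. The index complementary to $j$ is $j'=j\pm n$. For $v\in\mathbb R^{2n}$, define $w(v),Sv\in\mathbb R^n$ by

$$w_i(v)=v_iv_{i'},\qquad (Sv)_i=v_i+v_{i'}.$$

We write $W=\{(u,Mu):u\in\mathbb R^n\}$. The vector of ones is $\mathbf 1$, and $X,Y,Z$ are the diagonal matrices formed from $x,y,z$. All norms and distances refer to the maximum norm. Positive numbers $a,b$ are *within a factor* $c$ if $1/c\le a/b\le c$.

## 2 Technical Results

This section contains the assumptions and the estimates for the search direction. For a fixed $\kappa\ge0$, define the closed cone

$$\mathcal C=\Big\{r\in\mathbb R^n:\ \sum_i\max(-r_i,0)\le(1+4\kappa)\sum_i\max(r_i,0)\Big\}.$$

Both of the following assumptions hold throughout.

**Assumption 1** *The matrix $M$ is a $P_*(\kappa)$ matrix, that is, $w(u)\in\mathcal C$ for every $u\in W$.*

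**Assumption 2** *A strictly feasible point $z^0$ is given.*

The case $\kappa=0$ is that of positive semidefinite $M$. These classes were introduced in [6], and their union is the class of sufficient matrices [18]. A feasible LCP with a sufficient matrix has a solution [1]. We fix one solution $z^*$, which is used only in the analysis.

Let $z$ satisfy $y=Mx+q$ and have no zero component. The affine scaling direction $\Delta z=(\Delta x,\Delta y)$ is defined by

$$Y\Delta x+X\Delta y=-XY\mathbf 1,\qquad \Delta y=M\Delta x. \tag{2}$$

On writing $\Delta z=-Zp$, this system becomes

$$p\in Z^{-1}W,\qquad Sp=\mathbf 1. \tag{3}$$

For any solution of (3) we have

$$w_i(z+\alpha\Delta z)=w_i(z)\,(1-\alpha+\alpha^2p_ip_{i'}). \tag{4}$$

A nonzero $g\in W$ is *elementary* if its support is minimal among the nonzero vectors of $W$. The *circuit imbalance* $\Gamma\ge1$ is the largest ratio $|g_j/g_l|$ of two nonzero components of an elementary vector. We begin with the classical conformal decomposition.

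**Lemma 2.1** (Rockafellar [15]) *Every $u\in W$ is a sum of at most $n=\dim W$ elementary vectors $g$, each of which satisfies $g_ju_j>0$ whenever $g_j\ne0$. In particular, each summand has $|g_j|\le|u_j|$ for all $j$.*

Assumption 1 enters our estimates through the next two lemmas.

**Lemma 2.2** *Let $c\in\mathbb R^n$ be positive, and put $\bar\rho=(1+4\kappa)\sum_ic_i/\min_ic_i$. Suppose that $v\in\mathbb R^{2n}$ satisfies $(c_iv_iv_{i'})_i\in\mathcal C$.*

*(a) If $b\ge0$ and $v_iv_{i'}\le b$ for all $i$, then $v_iv_{i'}\ge-(\bar\rho-1)b$ for all $i$.*

*(b) $\|v\|\le\sqrt{\bar\rho}\,\|Sv\|$.*

*Proof.* If $v_iv_{i'}<0$, the definition of $\mathcal C$ gives $-c_iv_iv_{i'}\le(1+4\kappa)(\mathbf 1^Tc-c_i)b$, which proves (a). Taking $b=\|Sv\|^2/4$ yields

$$(v_i-v_{i'})^2=(Sv)_i^2-4v_iv_{i'}\le\bar\rho\,\|Sv\|^2.$$

Since also $|v_i+v_{i'}|\le\|Sv\|$, statement (b) follows. ∎

**Lemma 2.3** *If $g,f\in W$ and $w(g)=0$, then $(g_if_{i'}+g_{i'}f_i)_i\in\mathcal C$.*

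*Proof.* This vector is the limit of $w(g+sf)/s\in\mathcal C$ as $s\downarrow0$. ∎

From here through Lemma 3.3, $z$ is a strictly feasible point, and

$$\mu=x^Ty,\qquad \rho=\rho(z)=\frac{(1+4\kappa)\mu}{\min_ix_iy_i},\qquad V=Z^{-1}W.$$

The letter $R$ denotes any number with $R\ge10\rho\Gamma$. Since $\rho\ge n$, we have

$$R\ge10n\Gamma\ge10,\qquad \mu/R\le z_jz_{j'}\le\mu\quad\text{for all } j. \tag{5}$$

**Lemma 2.4**

*(a) Every $u\in\mathbb R^{2n}$ satisfies $\|u\|\le R\,(\|Su\|+\operatorname{dist}(u,V))$.*

*(b) System (3) has a unique solution $p$, and $-\rho/4\le p_ip_{i'}\le1/4$ for all $i$.*

*(c) Every solution $\bar z$ of (1) satisfies $\bar z\le\rho z$.*

*Proof.* For $v\in V$ we have $w(Zv)\in\mathcal C$, so Lemma 2.2 applies with $c=w(z)$ and $\bar\rho=\rho$. Hence

$$\|u\|\le\|v\|+\|u-v\|\le\sqrt\rho\,(\|Su\|+2\|u-v\|)+\|u-v\|,$$

which gives (a). In particular, $S$ is injective on the $n$-dimensional space $V$, so (3) has a unique solution. From $p_i+p_{i'}=1$ we get $p_ip_{i'}\le1/4$, and Lemma 2.2(a) completes (b).

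For (c), take $v=\mathbf 1-Z^{-1}\bar z\in V$. Then $v_iv_{i'}=1-\bar z_i/z_i-\bar z_{i'}/z_{i'}\le1$, and Lemma 2.2(a) with $b=1$ gives the claim. ∎

We define three types of *reference values* at $z$. Those of type $0$ are the positive components $z_l^*$ of $z^*$. The only one of type $\frac12$ is $\sqrt\mu$. Those of type $1$ are the numbers $\mu/z_l^*$ with $z_l^*>0$. A *type vector* is a vector $\gamma\in\{0,\frac12,1\}^{2n}$ with $S\gamma=\mathbf 1$.

**Lemma 2.5** *There is a type vector $\gamma$ such that each $z_j$ is within a factor $R^5$ of a reference value of type $\gamma_j$.*

*Proof.* If $a$ is a reference value of type $s$, then $\mu/a$ is one of type $1-s$. By (5), it suffices to show that one member of each pair $z_j,z_{j'}$ is within a factor $R^4$ of a reference value. Label the pair so that $z_j\ge z_{j'}$.

If $z_j^*\ge z_j/2$ or $z_{j'}^*\ge z_{j'}/2$, the claim follows from Lemma 2.4(c). Otherwise $u=z-z^*\in W$ has $u_j>z_j/2$ and $u_{j'}>z_{j'}/2$. The decomposition of $u$ in Lemma 2.1 then contains summands $g$ and $f$ with

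$$g_j\ge z_j/(2n),\qquad f_{j'}\ge z_{j'}/(2n).$$

Lemma 2.4(c) gives $|u_l|\le Rz_l$ for every $l$. Together with the definition of $\Gamma$, this shows that

$$g_l\ne0\ \Rightarrow\ z_j/R\le|g_l|\le Rz_l,\qquad\quad f_l\ne0\ \Rightarrow\ z_{j'}/R\le|f_l|\le Rz_l. \tag{6}$$

Suppose first that $g_lg_{l'}\ne0$ for some $l$. Then $\mu\ge z_lz_{l'}\ge z_j^2/R^4$. Also $z_j^2\ge z_jz_{j'}\ge\mu/R$. Thus $z_j$ is within a factor $R^2$ of $\sqrt\mu$.

Suppose now that $w(g)=0$. Apply Lemma 2.3 to $g$ and $-f$. The resulting vector of $\mathcal C$ has the negative component $-g_jf_{j'}$, so it has a positive component as well. Hence $g_lf_{l'}<0$ for some $l$. By (5) and (6),

$$z_l\le\frac{\mu}{z_{l'}}\le\frac{R^2\mu}{z_{j'}}\le R^3z_j,\qquad z_{l'}\le\frac{\mu}{z_l}\le\frac{R^2\mu}{z_j}\le R^3z_{j'}.$$

If $g_l<0$, then $u_l<0$, and

$$z_j/R\le|g_l|\le|u_l|\le z_l^*\le Rz_l\le R^4z_j.$$

If instead $f_{l'}<0$, the same argument gives $z_{j'}/R\le z^*_{l'}\le R^4z_{j'}$. ∎

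Given a type vector $\gamma$ and $\eta\in(0,1)$, we call $z$ *$(\gamma,\eta)$-separated* if

$$\gamma_j\ne\gamma_l,\ \ z_j\le z_l\quad\Rightarrow\quad z_j\le\eta z_l, \tag{7a}$$

$$\gamma_j\ne0\quad\Rightarrow\quad z_j^*\le\eta z_j. \tag{7b}$$

The *critical gaps* are the products $z_j^*z_l^*$ of positive components of $z^*$, where $j=l$ is allowed. There are at most $n(n+1)/2$ of them.

**Lemma 2.6** *Suppose that $|\log(\mu/\bar\mu)|\ge d$ for every critical gap $\bar\mu$, and that $\eta=R^{10}e^{-d/2}<1/R$. Then $z$ is $(\gamma,\eta)$-separated for the vector $\gamma$ of Lemma 2.5.*

*Proof.* The ratio of two reference values of different types has the form $(\mu/\bar\mu)^{\pm1}$ or $(\mu/\bar\mu)^{\pm1/2}$. Such values therefore differ by a factor of at least $e^{d/2}$. Lemma 2.5 now gives (7a).

If $\gamma_j\ne0$ and $z_j^*>0$, then $z_j^*$ is a reference value of type $0$. It differs from $z_j$ by a factor of at least $1/\eta>R$. Since $z_j^*\le Rz_j$, it is the smaller of the two, and (7b) follows. ∎

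At a separated point, the subspace $V$ is almost unchanged when each type is rescaled by its own factor. The factors may be negative, which will allow us to leave the orthant.

**Lemma 2.7** *Let $z$ be $(\gamma,\eta)$-separated.*

*(a) If $F$ is a diagonal matrix whose entry $F_{jj}$ depends only on $\gamma_j$, then $\operatorname{dist}(Fv,V)\le R\eta\|F\|\|v\|$ for all $v\in V$.*

*(b) $\operatorname{dist}(\gamma,V)\le R^2\eta$ and $\|p-\gamma\|\le R^3\eta$.*

*Proof.* Decompose $Zv$ as in Lemma 2.1. For a summand $g$, let $j$ minimize $z_j$ over the support of $g$. If $g_l\ne0$ and $\gamma_l\ne\gamma_j$, then (7a) gives

$$|g_l|/z_l\le\Gamma\eta\,|g_j|/z_j\le\Gamma\eta\|v\|.$$

Thus $FZ^{-1}g$ is within $2\Gamma\eta\|F\|\|v\|$ of $F_{jj}Z^{-1}g\in V$. Adding over at most $n$ summands proves (a).

For (b), take $F=\operatorname{diag}(\gamma)$ and $v=\mathbf 1-Z^{-1}z^*$. Then $\|v\|\le\rho$ by Lemma 2.4(c), and $\|\gamma-Fv\|\le\eta$ by (7b). Therefore $\operatorname{dist}(\gamma,V)\le(R\rho+1)\eta\le R^2\eta$. Since $p\in V$ and $S(p-\gamma)=0$, Lemma 2.4(a) gives the second bound. ∎

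## 3 The Over-Relaxed Algorithm

We now construct two kinds of step. Both are meant to multiply all complementarity products by nearly the same number. Given a tolerance $\theta\in(0,1/8]$ and a factor $\nu>0$, we require the new point $z^+$ to satisfy

$$z^+>0,\qquad |w_i(z^+)-\nu w_i(z)|\le\theta\,\nu\,w_i(z)\quad\text{for all } i. \tag{8}$$

Define

$$\omega=\max_i\frac{|\Delta x_i\Delta y_i|}{x_iy_i}=\max_i|p_ip_{i'}|.$$

If $\omega=0$, then $p\in\{0,1\}^{2n}$ and $z+\Delta z$ is a strictly complementary solution. If $\omega>0$, the *single step* is

$$z^+=z+\alpha\Delta z,\qquad\text{where }\alpha\in(0,1)\text{ solves }\ \alpha^2\omega=\theta(1-\alpha). \tag{9}$$

**Lemma 3.1** *The single step satisfies (8) with $\nu=1-\alpha$, and the new gap $\mu^+$ satisfies*

$$\mu^+/\mu\le\min\big\{\exp(-\sqrt{2\theta/\rho}),\ 2\omega/\theta\big\}.$$

*Proof.* For $a\in[0,\alpha]$ we have $a^2\omega\le\theta(1-a)$. By (4), all products stay positive along the segment, so $z^+>0$ and (8) holds. Consequently $\mu^+/\mu\le(1+\theta)(1-\alpha)\le2\omega/\theta$.

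By (4) and Lemma 2.4(b), we also have $\mu^+/\mu\le(1-\alpha/2)^2\le e^{-\alpha}$. If $\alpha\le1/2$, then $\alpha^2\ge\theta/(2\omega)\ge2\theta/\rho$. If $\alpha>1/2$, then $\alpha^2>1/4\ge2\theta/\rho$. ∎

The second kind of step has a parameter $\tau\in(0,1/4]$. Put

$$\beta_1=\frac{2(1+\tau^2)}{(1+\tau)^2},\qquad \beta_2=1+\tau^2,\qquad \nu=\tau^2\Big(\frac{1-\tau}{1+\tau}\Big)^2. \tag{10}$$

The *double step* is

$$\hat z=z+\beta_1\Delta z,\qquad z^+=\hat z+\beta_2\Delta\hat z,$$

where $\Delta\hat z=-\hat Z\hat p$ solves (2) at $\hat z$. It is *accepted* if $\hat z$ has no zero component, system (2) is nonsingular at $\hat z$, and (8) holds with the $\nu$ of (10).

Both step lengths lie in $(1,2)$, and

$$1-\frac{\beta_1}2=\frac{2\tau}{(1+\tau)^2},\quad 1-\beta_1=-\Big(\frac{1-\tau}{1+\tau}\Big)^2,\quad 1-\frac{\beta_2}2=\frac{1-\tau^2}2,\quad 1-\beta_2=-\tau^2. \tag{11}$$

They were chosen to give the identity

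$$(1-\beta_1s)(1-\beta_2s)=\nu^{s}\qquad\text{for } s\in\{0,\tfrac12,1\}. \tag{12}$$

**Lemma 3.2** *Let $z$ be $(\gamma,\eta)$-separated with $R^6\eta\le\theta\tau$, and put $\sigma=R^3\eta/\tau$, so that $\sigma\le\theta/R^3$.*

*(a) Each ratio $\hat z_j/((1-\beta_1\gamma_j)z_j)$ differs from $1$ by at most $2\sigma$.*

*(b) System (2) is nonsingular at $\hat z$, and $\|\hat p-\gamma\|\le4R\sigma$.*

*(c) Suppose in addition that*

$$|\hat p_j|\le\theta\tau^2/20\qquad\text{whenever }\gamma_j=0. \tag{13}$$

*Then each ratio $z_j^+/(\nu^{\gamma_j}z_j)$ differs from $1$ by at most $\theta/4$, and the double step is accepted. Condition (13) holds if $R^6\eta\le\theta\tau^3$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\mathbf 1-\beta_1p)$ and $\Lambda_0=\operatorname{diag}(\mathbf 1-\beta_1\gamma)$, so that $\hat z=\Lambda z$. By (11), the diagonal entries of $\Lambda_0$ have absolute values in $[\tau,1]$. Lemma 2.7(b) gives

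$$\|\Lambda_0^{-1}\Lambda-I\|\le2R^3\eta/\tau=2\sigma. \tag{14}$$

This proves (a). It also shows that $\hat z$ has no zero component and that $\|\Lambda\|\le2$.

Let $u\in\hat V=\hat Z^{-1}W$. Then $\Lambda u\in V$, and Lemma 2.7(a) with $F=\Lambda_0^{-1}$ gives

$$\operatorname{dist}(\Lambda_0^{-1}\Lambda u,V)\le2R\eta\|u\|/\tau\le\sigma\|u\|.$$

Combining this bound with (14), we obtain

$$\operatorname{dist}(u,V)\le3\sigma\|u\|\qquad\text{for all }u\in\hat V. \tag{15}$$

By Lemma 2.4(a), $\|u\|\le R\|Su\|+3R\sigma\|u\|$, where $3R\sigma<1/100$. Thus $S$ is injective on the $n$-dimensional space $\hat V$, and (2) is nonsingular at $\hat z$.

Now apply Lemma 2.4(a) to $\hat p-\gamma$, using $S(\hat p-\gamma)=0$, (15), and Lemma 2.7(b). We find

$$\|\hat p-\gamma\|\le R\,(3\sigma\|\hat p\|+R^2\eta)\le3R\sigma(1+\|\hat p-\gamma\|)+\sigma.$$

Since $R\ge10$, this proves (b).

For (c), note that $z_j^+=(1-\beta_2\hat p_j)\hat z_j$. We claim that

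$$\frac{\beta_2\,|\hat p_j-\gamma_j|}{|1-\beta_2\gamma_j|}\le\frac{\theta}{10}\qquad\text{for all } j.$$

For $\gamma_j=0$ this follows from (13). For $\gamma_j=1$ it follows from (11) and (13), because $|\hat p_j-1|=|\hat p_{j'}|$. For $\gamma_j=\frac12$ we have $\beta_2/(1-\beta_2/2)<5/2$, so (b) bounds the left side by $10R\sigma\le\theta/10$.

By (a) and (12), the ratio $z_j^+/(\nu^{\gamma_j}z_j)$ now differs from $1$ by at most $(1+2\sigma)(1+\theta/10)-1\le\theta/4$. Since $\gamma_i+\gamma_{i'}=1$, condition (8) follows. Finally, if $R^6\eta\le\theta\tau^3$, then $4R\sigma\le4\theta\tau^2/R^2$, and (b) implies (13). ∎

The condition $R^6\eta\le\theta\tau^3$ suffices for the complexity bound. For Q-order two we need a sharper estimate of the components in (13). The next lemma adapts an argument of Ye and Anstreicher [20] to the point $\hat z$, at which the relevant products are all negative.

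**Lemma 3.3** *Let $z$ be $(\gamma,\eta)$-separated with $R^6\eta\le\theta\tau$. Suppose that $B=\{j:\gamma_j=0\}$ is nonempty and contains the support of $z^*$. Then*

$$\max_{j\in B}|\hat p_j|\le R^2\,\frac{\max_{l\notin B}|\hat z_l|}{\min_{j\in B}\hat z_j}.$$

*Proof.* Decompose $u=\hat Z\hat p\in W$ as in Lemma 2.1, and let $g$ be the sum of the summands supported in $B$. Every other summand has a nonzero component outside $B$. Since $\|\hat p\|\le2$ by Lemma 3.2(b),

$$\|u-g\|\le n\Gamma\max_{l\notin B}|u_l|\le R\max_{l\notin B}|\hat z_l|. \tag{16}$$

If $j\in B$, then $j'\notin B$. Hence $w(g)=0$, and the vector $f=\hat z-z^*-u\in W$ satisfies

$$f_{j'}=\hat z_{j'}(1-\hat p_{j'})=\hat z_{j'}\hat p_j\qquad\text{for } j\in B.$$

Define $c\in\mathbb R^n$ and $v\in\mathbb R^{2n}$ as follows. For a pair $\{i,i'\}=\{j,j'\}$ with $j\in B$, set

$$c_i=-\hat z_j\hat z_{j'},\qquad v_j=\hat p_j,\qquad v_{j'}=-g_j/\hat z_j.$$

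For the remaining pairs, set $c_i=w_i(z)$ and $v_i=v_{i'}=0$. Then $c_iv_iv_{i'}=g_if_{i'}+g_{i'}f_i$ for all $i$, so these numbers form a vector of $\mathcal C$ by Lemma 2.3.

By (11) and Lemma 3.2(a), $w_i(z)/4\le c_i\le2w_i(z)$. Lemma 2.2(b) therefore gives $\|v\|\le\sqrt{8\rho}\,\|Sv\|\le R\|Sv\|$. The components of $Sv$ are either zero or of the form $(u_j-g_j)/\hat z_j$ with $j\in B$. The result follows from (16). ∎

The algorithm has an integer parameter $N\ge0$, which determines the tolerances

$$\theta_k=\frac1{10}\left[\frac1{(k+3)\log^2(k+3)}+\frac N{(N+k+1)^2}\right]. \tag{17}$$

This sequence decreases, and $\theta_0<1/8$. Comparison with integrals gives $\sum_k\theta_k\le(1+1/\log2)/10<1/4$. The value $N=0$ is allowed; a positive value is needed only for Theorem 3.5(c).

**Algorithm ORA**

**initially:** Let $z^0$ be strictly feasible, and set $h_0=4$.

**for** $k=0,1,2,\dots$

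1. Solve (2) at $z^k$ to obtain $\Delta z^k$ and $\omega_k$. If $\omega_k=0$, stop with the solution $z^{k+1}=z^k+\Delta z^k$.
2. If $\omega_k\ge1/8$ and ${\Delta x^k}^T\Delta y^k>0$, try the double step with $\tau_k=e^{-h_k/2}$ and $\theta=\theta_k$.
3. If a double step was tried and accepted, let $z^{k+1}$ be its result and set $h_{k+1}=2h_k-1$. Otherwise obtain $z^{k+1}$ from $z^k$ by the single step (9) with $\theta=\theta_k$, and set $h_{k+1}=\max(4,h_k/2)$.

**end for**

Since $h_k\ge4$, we always have $\tau_k\le e^{-2}<1/4$. For the analysis, put

$$\rho_0=\rho(z^0)=\frac{(1+4\kappa)n}{\pi_0},\qquad R=20\rho_0\Gamma,\qquad t_k=\log\frac{\mu_0}{\mu_k},\qquad D_k=\log\frac{R^{16}}{\theta_k}.$$

Let $E$ consist of $0$ and the numbers $\log(\mu_0/\bar\mu)$, where $\bar\mu$ is a critical gap. Thus $|E|\le2n^2$. Define $d_k=\operatorname{dist}(t_k,E)$.

**Lemma 3.4** *Every iterate other than a terminal solution is strictly feasible and has $\rho(z^k)\le2\rho_0$. If the algorithm does not stop at iteration $k$, the following statements hold.*

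*(a) $t_{k+1}-t_k\ge\sqrt{\theta_k/\rho_0}$.*

*(b) If a double step is accepted, then $h_k-\frac12\le t_{k+1}-t_k\le h_k+1$.*

*(c) Suppose that $d_k\ge8D_k$. Then $z^k$ is $(\gamma^k,\eta_k)$-separated, where $\gamma^k$ is given by Lemma 2.5 and $\eta_k=R^{10}e^{-d_k/2}$. If $\gamma^k$ has no component $\frac12$, no double step is tried and $t_{k+1}-t_k\ge d_k/4$. Otherwise a double step is tried, and it is accepted if $h_k\le d_k/4$.*

*Proof.* Every step taken in Step 3 preserves $y=Mx+q$ and satisfies (8). Therefore

$$\rho(z^k)\le\rho_0\prod_{r<k}\frac{1+\theta_r}{1-\theta_r}\le\frac{e^{1/4}}{3/4}\,\rho_0<2\rho_0.$$

In particular, $R\ge10\rho(z^k)\Gamma$, so the preceding lemmas apply with this $R$.

For a double step, $-\log\nu=h_k+2\log\frac{1+\tau_k}{1-\tau_k}$ lies in $[h_k,h_k+0.6]$. Together with (8), this proves (b). Statement (a) follows from (b) for double steps and from Lemma 3.1 for single steps.

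If $d_k\ge8D_k$, then

$$R^6\eta_k=\theta_ke^{D_k-d_k/2}\le\theta_ke^{-3d_k/8}. \tag{18}$$

Lemma 2.6 gives the separation, and Lemma 2.7(b) gives $\|p^k-\gamma^k\|\le R^3\eta_k\le R^{-3}$. Hence

$$|p_i^kp_{i'}^k-\gamma_i^k\gamma_{i'}^k|\le2R^3\eta_k\le2R^{-3}\qquad\text{for all } i.$$

If $\gamma^k$ has no component $\frac12$, then $\omega_k\le2R^3\eta_k<1/8$. A single step is taken, and Lemma 3.1 and (18) give $\mu_{k+1}/\mu_k\le4R^3\eta_k/\theta_k\le e^{-d_k/4}$.

Otherwise $\omega_k\ge\frac14-2R^{-3}\ge\frac18$, and by (5),

$${\Delta x^k}^T\Delta y^k=\sum_iw_i(z^k)p_i^kp_{i'}^k\ge\Big(\frac1{4R}-\frac2{R^3}\Big)\mu_k>0.$$

So a double step is tried. If $h_k\le d_k/4$, then (18) gives $R^6\eta_k\le\theta_k\tau_k^3$, and the step is accepted by Lemma 3.2(c). ∎

We can now prove the main theorem. A solution is called *maximally complementary* if its support contains the support of every solution.

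**Theorem 3.5** *Suppose that Assumptions 1 and 2 hold, and apply Algorithm ORA with any integer $N\ge0$. Let $0<\epsilon\le e^{-2}\mu_0$, $L=\log(\mu_0/\epsilon)$, and $\ell=\log(3\rho_0\Gamma)$. Then:*

*(a) The gaps $\mu_k$ decrease monotonically. Either the algorithm stops at a strictly complementary solution, or the iterates converge to a maximally complementary solution.*

*(b) The algorithm achieves $\mu_k\le\epsilon$ within*

$$O\big(n^4\rho_0\,\ell^2\log^2(2\rho_0\ell)+n^2\log L\big) \tag{19}$$

*iterations, where the implied constant is absolute.*

*(c) If $N=\lceil40\rho_0L^2\rceil$, it also achieves $\mu_k\le\epsilon$ within $N$ iterations.*

*(d) If the algorithm does not stop, then*

$$\mu_{k+1}=O\big(\mu_k^2\log^3(1/\mu_k)\big)\qquad\text{as } k\to\infty, \tag{20}$$

*with a constant that may depend on $M$, $q$, $z^0$, and $N$. In particular, the Q-order is at least two. If a strictly complementary solution exists, only finitely many double steps are tried.*

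*Proof.* We prove the complexity statements first.

**(b)** Let $K\ge1$ be any index for which $z^K$ is generated and $\mu_K>\epsilon$. It suffices to bound $K$ by (19). We have $0=t_0<\dots<t_K<L$, and $D_k\le D_K$ for $k\le K$. Divide the iterations $k<K$ into three classes, of sizes $K_1,K_2,K_3$.

*Class 1: $d_k<8D_K$.* These $t_k$ lie in $|E|$ intervals of length $16D_K$. By Lemma 3.4(a),

$$K_1\le|E|\big(1+16D_K\sqrt{\rho_0/\theta_K}\big).$$

*Class 2: $d_k\ge8D_K$ and $t_{k+1}-t_k\ge d_k/32$.* Since $0\in E$, we have $1\le d_k<L$. Fix $s\in E$ and an integer $r$ with $0\le r\le\log_2L$. Consider the iterations of this class with $d_k=|t_k-s|\in[2^r,2^{r+1})$. Their values $t_k$ lie in two intervals of length $2^r$ and are at least $2^r/32$ apart, so there are at most $66$ of them. Hence $K_2=O(n^2\log L)$.

*Class 3: $d_k\ge8D_K$ and $t_{k+1}-t_k<d_k/32$.* By Lemma 3.4(c), a double step is tried. If it is accepted, Lemma 3.4(b) gives $h_k\le2(t_{k+1}-t_k)<d_k/16$, and so

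$$\tfrac74h_k\le h_{k+1}<d_k/8.$$

If it is rejected, Lemma 3.4(c) gives $h_k>d_k/4\ge8$, and so

$$h_{k+1}=h_k/2>d_k/8.$$

In both cases $\log h_k$ moves toward $\log(d_k/8)$ by at least $\log(7/4)$, without passing it.

To count these iterations, consider

$$\Phi_k=\big|\log(8h_k)-\log\max(d_k,1)\big|,\qquad \Phi_0=\log32.$$

Pass from $\Phi_k$ to $\Phi_{k+1}$ by updating first $h_k$ and then $d_k$. The update of $h_k$ lowers the value by at least $\log(7/4)$ in Class 3, and raises it by at most $\log2$ in the other classes.

On $[0,L]$, the function $t\mapsto\log\max(\operatorname{dist}(t,E),1)$ has at most $2|E|$ monotone pieces and takes values in $[0,\log L]$. Since $t_k$ increases, all updates of $d_k$ together contribute at most $2|E|\log L$. From $\Phi_K\ge0$ we conclude that

$$K_3\log(7/4)\le\log32+(K_1+K_2)\log2+2|E|\log L.$$

Adding the three bounds gives, for an absolute constant $C_1$,

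$$K\le C_1n^2\big(D_K\sqrt{\rho_0/\theta_K}+\log L\big).$$

If $K\le2C_1n^2\log L$, we are done. Otherwise $K\le2C_1n^2D_K\sqrt{\rho_0/\theta_K}$. By (17), $1/\theta_K\le10(K+3)\log^2(K+3)$, and hence $D_K=O(\ell+\log(K+3))$. Thus

$$\sqrt K=O\big(n^2\sqrt{\rho_0}\,\log(K+3)\,(\ell+\log(K+3))\big). \tag{21}$$

Since $n\le\rho_0$, $\ell\ge1$, and $\log^2(K+3)=O(K^{1/4})$, this implies $K=O(\rho_0^{10}\ell^4)$. Therefore $\log(K+3)=O(\log(2\rho_0\ell))$, which is also $O(\ell)$. Substituting into (21) proves (b).

**(c)** For $k<N$ we have $\theta_k\ge1/(40N)$. Unless the algorithm has already stopped, Lemma 3.4(a) gives $t_N\ge\sqrt{N/(40\rho_0)}\ge L$.

**(a) and (d)** Monotonicity follows from Lemma 3.4(a), and the case $\omega_k=0$ was treated before Lemma 3.1. Assume that the algorithm does not stop. Constants may now depend on $M$, $q$, $z^0$, and $N$. For some $c>0$,

$$t_k\ge s_k:=\sum_{r<k}\sqrt{\theta_r/\rho_0}\ge\frac{c\sqrt k}{\log(k+3)}. \tag{22}$$

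Hence $\sum_k\mu_k<\infty$. Since $D_k=O(\log(k+3))$, for all large $k$ we have $d_k=t_k-\max E\ge8D_k$. Lemma 3.4(c) then applies, with $\eta_k=O(\sqrt{\mu_k})$.

By Lemma 2.5, there is a constant $C_2$ such that

$$C_2^{-1}\mu_k^{\gamma_j^k}\le z_j^k\le C_2\,\mu_k^{\gamma_j^k}\qquad\text{for all } j\text{ and }k. \tag{23}$$

The iterates are therefore bounded, and their limit points solve (1).

Let $B$ be the set of indices at which some solution is positive. For $j\in B$, Lemma 2.4(c) bounds $z_j^k$ away from zero. For $j\notin B$, we have $z_j^k\to0$. By (23), $\{j:\gamma_j^k=0\}=B$ for all large $k$. A type vector is determined by its zero set, so $\gamma^k$ eventually equals a fixed vector $\gamma$.

Every limit point has support $B$ and is thus maximally complementary. Moreover, a strictly complementary solution exists if and only if $\gamma$ has no component $\frac12$. It remains to prove (20) and the convergence of $z_j^k$ for $j\in B$.

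*Case 1: $\gamma$ has no component $\frac12$.* By Lemma 3.4(c), no double step is tried for large $k$. By (23), and because $z_j^*=0$ outside $B$, the point $z^k$ is $(\gamma,\eta)$-separated with $\eta=O(\mu_k)$. Lemma 2.7(b) gives $\|p^k-\gamma\|=O(\mu_k)$, and so $\omega_k=O(\mu_k)$. Lemma 3.1 now yields

$$\mu_{k+1}=O(\mu_k^2/\theta_k).$$

Since $1/\theta_k=O(t_k^3)$ by (17) and (22), we obtain (20). For $j\in B$ we have $|z_j^{k+1}-z_j^k|=O(\mu_k)$, which is summable.

*Case 2: $\gamma$ has a component $\frac12$.* A double step is tried for all large $k$. We claim that, for a sufficiently large constant $C_3\ge1$ and all large $k$, the hypotheses of Lemma 3.2(c) hold whenever

$$\tau_k\ge C_3\sqrt{\mu_k}/\theta_k. \tag{24}$$

Since $\eta_k=O(\sqrt{\mu_k})$, condition (24) implies $R^6\eta_k\le\theta_k\tau_k$ when $C_3$ is large. If $B$ is empty, (13) is vacuous. Otherwise (11), (23), and Lemma 3.2(a) show that $\hat z_j$ is bounded away from zero for $j\in B$, and that

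$$|\hat z_l|=O(\tau_k\sqrt{\mu_k}+\mu_k)=O(\tau_k\sqrt{\mu_k})\qquad\text{for } l\notin B.$$

The constants here do not depend on $C_3$. By Lemma 3.3 and (24),

$$\max_{j\in B}|\hat p_j|=O(\tau_k\sqrt{\mu_k})=O(\theta_k\tau_k^2/C_3).$$

Thus (13) holds when $C_3$ is large, and the claim is proved.

Put $m_k=t_k-h_k$. Condition (24) is equivalent to

$$m_k\ge\log(C_3^2\mu_0/\theta_k^2),$$

whose right side is $O(\log(k+3))$. After an accepted double step, Lemma 3.4(b) gives $\frac12\le m_{k+1}-m_k\le2$. After a single step we have $h_{k+1}\le h_k$, so $m_{k+1}-m_k\ge\sqrt{\theta_k/\rho_0}$. Hence $m_k\ge s_k-4$. By (22), condition (24) holds for all large $k$, and from some index on every double step is accepted.

From that index on, $h_k-1$ doubles at each iteration, and $0\le m_k\le2k+O(1)$. Since $t_k\ge h_k$, it follows that $k\le\log_2t_k+O(1)$. Using Lemma 3.4(b) and $2/\log2<3$, we obtain

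$$t_{k+1}\ge t_k+h_k-\tfrac12=2t_k-m_k-\tfrac12\ge2t_k-3\log t_k-O(1).$$

This is (20). Finally, Lemma 3.2(c) gives $|z_j^{k+1}-z_j^k|=O(\theta_k)$ for $j\in B$, which is summable. ∎

For skew-symmetric $M$ we have $\Delta x^T\Delta y=0$, so no double step is ever tried. Theorem 3.5 then applies to an ordinary affine scaling method, with strictly feasible iterates and one linear system per iteration.

For integer $M$, Cramer's rule bounds $\Gamma$ by the largest absolute subdeterminant of $[M,\,-I]$. For example, let $n\ge2$, let $M$ be positive semidefinite and totally unimodular, and let $1/\pi_0=O(1)$. Then (19) is $O(n^5\log^4n+n^2\log L)$, uniformly over real vectors $q$ and such starting points.

## 4 A Quadratically Convergent Single-Step Algorithm

Algorithm ORA keeps $\rho(z^k)$ bounded, and its rate (20) contains a logarithmic factor. On monotone problems with a strictly complementary solution, that factor can be avoided by allowing $\rho(z^k)$ to grow geometrically. We show that the rule of Monteiro and Wright already achieves this. Their iteration is $z^{k+1}=z^k+\alpha_k\Delta z^k$, with

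$$\alpha_k=\frac{\delta}{\delta+\chi_k+(1+\delta)\phi_k},\qquad \phi_k=\frac{{\Delta x^k}^T\Delta y^k}{\mu_k},\qquad \chi_k=\max\big\{0,\ \max_i(-p_i^kp_{i'}^k)\big\}. \tag{25}$$

Assume that $M$ is positive semidefinite, that $z^*$ is strictly complementary with support $B$, and that $\delta\in(0,1/\xi)$, with $\xi$ as in Section 1. We use two results from [12].

First, unless the iteration terminates at a solution, its iterates are strictly feasible and $\mu_{k+1}/\mu_k\to0$ [12, Theorem 3.6]. Second, there is a constant $C_4$ such that, at every strictly feasible point,

$$\max_{j\in B}|\Delta z_j|\le C_4\max_{l\notin B}|\Delta z_l|. \tag{26}$$

This follows from [12, Lemmas 2.2 and 2.10], as in the first step of the proof of [12, Lemma 2.11]. Lemma 2.10 there is due to Ye and Anstreicher [20].

**Theorem 4.1** *Suppose that $M$ is positive semidefinite, that (1) has a strictly complementary solution, and that $\delta\in(0,1/\xi)$. From any strictly feasible point, iteration (25) either terminates at a solution or converges to a strictly complementary solution with $\mu_{k+1}=O(\mu_k^2)$.*

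*Proof.* Assume that the iteration does not terminate. We have $0\le\phi_k,\chi_k\le\omega_k$ and

$$1-\alpha_k=\alpha_k(\chi_k+(1+\delta)\phi_k)/\delta.$$

It follows that $\alpha_k^2\max(\chi_k,\phi_k)\le\delta(1-\alpha_k)$ and $1-\alpha_k\le3\omega_k/\delta$. By (4),

$$w_i(z^{k+1})\ge(1-\delta)(1-\alpha_k)w_i(z^k),\qquad \mu_{k+1}\le(1+\delta)(1-\alpha_k)\mu_k. \tag{27}$$

Hence $\rho(z^k)\le\rho_0\big(\frac{1+\delta}{1-\delta}\big)^k$.

Put $b_k=\min_{j\in B}z_j^k$ and $a_k=\max_{j\in B}|p_j^k|$. By Lemma 2.4(c), $1/b_k$ grows at most geometrically. Since $\mu_{k+1}/\mu_k\to0$, the series $\sum_k\mu_k/b_k^2$ converges.

The indices outside $B$ are the $j'$ with $j\in B$, and for these

$$|\Delta z_{j'}^k|=z_{j'}^k|1-p_j^k|\le(1+a_k)\mu_k/b_k.$$

Thus (26) gives $a_k\le C_4(1+a_k)\mu_k/b_k^2$. Therefore $a_k=O(\mu_k/b_k^2)$, and $\sum_ka_k<\infty$.

For $j\in B$, the ratios $z_j^{k+1}/z_j^k=1-\alpha_kp_j^k$ are positive and differ from $1$ by a summable sequence. So $z_j^k$ has a positive limit, while $z_{j'}^k\to0$. In particular, $b_k$ is bounded away from zero. It follows that $a_k=O(\mu_k)$ and $\omega_k\le a_k(1+a_k)=O(\mu_k)$. By (27), $\mu_{k+1}\le6\omega_k\mu_k/\delta=O(\mu_k^2)$. ∎

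## 5 Concluding Remarks

The excursion outside the orthant cannot be avoided by a different choice of step lengths. The following example illustrates the obstruction studied in [11]. Take

$$M=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad q=\begin{bmatrix}1\\0\end{bmatrix},$$

for which $\kappa=0$ and $\Gamma=1$. Here $y=(1,x_2)$ and $\Delta x=(-x_1,-x_2/2)$. Keeping $x_1$ positive forces every step length below one, so $\mu_k\ge4^{-k}(x_2^0)^2$. Thus neither (19) nor (20) holds for all monotone problems if every Newton step must end at a strictly feasible point.

For a positive diagonal matrix $H$, the change of variables $(x,y)\mapsto(H^{-1}x,Hy)$ replaces $M$ by $HMH$. It leaves $\kappa$, the products $x_iy_i$, the vectors $p$, and all decisions of Algorithm ORA unchanged. In (19), $\Gamma$ may therefore be replaced by its infimum over these scalings.

Our improvements concern degeneracy, the class of matrices, and the dependence on the accuracy. For moderate $L$, methods with centering or higher derivatives have better bounds in $n$ and $\kappa$; see [14] and the recent work of Ma, Végh, and Vladu [7]. We do not claim that the powers of $n$ in (19) are best possible.
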